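# Instance-Optimal Adaptive Finite Elements via Weak Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive finite element methods refine a mesh where an error estimator is large. The standard method converges at the best possible algebraic rates. Instance optimality is a stronger property: each computed mesh must be as accurate as every mesh that is smaller by a fixed factor. Without coarsening, this was known only in two dimensions, for a specially modified marking rule. We prove it for the standard method with Dörfler marking, in every dimension and for every polynomial degree. We also prove it for the classical maximum strategy with interior-node refinement. Our analysis starts from an idea in neural network pruning: selection followed by least-squares reweighting is a weakly submodular problem, so greedy selection converges exponentially. We remove the logarithmic overhead of this guarantee by comparing the algorithm with the part of the optimal mesh that it is about to build.

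## 1 Introduction

Solutions of elliptic equations often have singularities that uniform meshes resolve only at great expense. Adaptive finite element methods (AFEMs) address this with a simple loop: solve on the current mesh, estimate the error on each element, mark some elements, and refine them.

Two marking rules are widely used. The maximum strategy marks the elements whose indicators are close to the largest one [Babuška and Rheinboldt, 1978]. The rule of Dörfler [1996] marks a smallest set that carries a fixed fraction of the estimator.

There are also two kinds of optimality guarantee. *Rate optimality* says that if the best meshes with $n$ elements have error $O(n^{-s})$, then so do the computed ones. It compares only the envelopes of the two error curves, and permits an unbounded gap at particular budgets. *Instance optimality* compares the curves at every budget, for every right-hand side.

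Rate optimality of Dörfler marking is well understood. Diening, Kreuzer and Stevenson [2016] proved instance optimality in two dimensions, for a modified maximum strategy that accumulates indicators along the refinements forced by conformity. To our knowledge, it has remained open whether either standard rule is instance optimal, and whether any such loop is instance optimal in three dimensions.

**Our contributions.** We answer both questions. For the Poisson equation in any dimension $d\ge2$, with elements of any degree, we show the following for the total error (energy error plus data oscillation).

- Dörfler marking is instance optimal, under the same restriction on its parameter that is used for rate optimality. One bisection per marked element suffices.
- The unmodified maximum strategy is instance optimal for every value of its parameter, if refinement creates interior nodes. With one bisection per marked element, it is instance optimal up to a squared logarithm in the mesh size.

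The first result extends, with the error measured by the estimator, to nonsymmetric and strongly monotone problems.

We build on El Halabi, Srinivas and Lacoste-Julien [2022]. They prune a network layer by selecting neurons and refitting the outgoing weights by least squares. They show that the objective after refitting is weakly submodular, also when neurons are selected in groups, and deduce an error that decays exponentially in the number of selections. In an AFEM, the Galerkin solve is the refitting step, and we show that both marking rules are approximate greedy steps. This suggests measuring progress per marked element, which gives a single analysis of both rules.

**Related work.** Binev, Dahmen and DeVore [2004] obtained optimal rates using a coarsening step based on near-best tree approximation. Stevenson [2007] removed coarsening, and Cascón et al. [2008] removed the need for interior nodes. Carstensen et al. [2014] give an axiomatic treatment. For the maximum strategy, Morin, Siebert and Veeser [2008] proved convergence without a rate.

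The closest result to ours is that of Diening et al. [2016]. It was extended to nonconforming elements by Kreuzer and Schedensack [2016], and to higher degrees and goal functionals by Innerberger and Praetorius [2021]. These works use the modified rule and fine combinatorial properties of planar bisection. We need neither. Our Lemma 4.1 plays a role similar to their lower diamond estimate, and follows directly from a theorem of Veeser [2016].

Weak submodularity is due to Das and Kempe [2011]; see also Elenberg et al. [2018]. Our charging argument is related to the analysis of orthogonal matching pursuit by Zhang [2011] and Cohen, Dahmen and DeVore [2017]. There too, a small residual forces the algorithm to have selected part of the optimal support.

## 2 Preliminaries

We first fix the setting and state the published results that we use.

**Notation:** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, let $f\in L^2(\Omega)$, and let $u\in H_0^1(\Omega)$ solve $-\Delta u=f$. Fix a degree $p\ge1$. We write $\|\cdot\|_\omega$ for the $L^2(\omega)$ norm, and omit $\omega=\Omega$. Constants, including those hidden in $\lesssim$, depend only on $d$, $p$, the initial mesh and the marking parameters. In particular, they do not depend on $f$.

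**Meshes:** Let $T_0$ be a conforming simplicial mesh satisfying the matching condition of Stevenson [2008]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. These meshes are uniformly shape regular.

We describe $T\in\mathbb T$ by the set $S(T)$ of all simplices that were bisected to produce it, so that
$$|S(T)|=|T|-|T_0|.$$
We write $T\preceq T'$ if $S(T)\subseteq S(T')$. In that case the refined elements satisfy $T\setminus T'\subseteq S(T')\setminus S(T)$.

**(F1)** For $K\in T$, there is a coarsest conforming refinement of $T$ in which $K$ is bisected. A mesh $T'$ reached from $T_0$ by $n$ such operations has $|S(T')|\lesssim n$ [Binev et al., 2004; Stevenson, 2008].

**(F2)** For $T,T'\in\mathbb T$, there is a mesh $T\vee T'\in\mathbb T$ with bisection set $S(T)\cup S(T')$ [Cascón et al., 2008].

There is also a mesh $T\wedge T'\in\mathbb T$ with bisection set $S(T)\cap S(T')$. To obtain it, start from $T_0$ and bisect these simplices in order of generation, using (F1). By minimality, every intermediate mesh is coarser than both $T$ and $T'$.

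**Errors and indicators:** Let $V(T)\subset H_0^1(\Omega)$ be the continuous piecewise polynomials of degree at most $p$, and let $u_T\in V(T)$ be the Galerkin solution. Set $h_K=\operatorname{vol}(K)^{1/d}$, and let $\Pi_K$ be the $L^2(K)$ projection onto polynomials of degree at most $p-1$. We use *squared* quantities throughout:
$$\operatorname{osc}(K)=h_K^2\|f-\Pi_Kf\|_K^2,\qquad E(T)=\|\nabla(u-u_T)\|^2+\sum_{K\in T}\operatorname{osc}(K),$$
$$\eta_T(K)=h_K^2\|f+\Delta u_T\|_K^2+h_K\|[\partial_nu_T]\|_{\partial K\cap\Omega}^2.$$
Here $[\partial_nu_T]$ is the jump of the normal derivative. For $R\subseteq T$, we write $\eta_T(R)$ and $\operatorname{osc}(R)$ for the sums over $R$, and we set $\eta(T)=\eta_T(T)$. Uniform refinement shows that $\inf_TE(T)=0$.

**(F3)** If $T\preceq T'$, then $\|\nabla(u_{T'}-u_T)\|^2\lesssim\eta_T(T\setminus T')$ [Cascón et al., 2008].

**(F4)** There is a constant $\Lambda\ge1$ such that, for all $w\in H_0^1(\Omega)$ and $T\in\mathbb T$ [Veeser, 2016],
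$$\min_{v\in V(T)}\|\nabla(w-v)\|^2\le\Lambda\sum_{K\in T}\min_{\deg q\le p}\|\nabla(w-q)\|_K^2.$$

**The adaptive loop:** We study the following algorithm.

> **Algorithm 1: AFEM.** For $k=0,1,2,\dots$
> 1. Compute $u_{T_k}$ and its indicators. Stop if $\eta(T_k)=0$.
> 2. Mark a nonempty set $M_k\subseteq T_k$.
> 3. Refine to obtain $T_{k+1}$.

For $\theta\in(0,1)$, let $N_\theta(T)=\min\{|R|:\eta_T(R)\ge\theta\eta(T)\}$. The marking rules are:

- *Dörfler marking:* $\eta_T(M)\ge\theta\eta(T)$ and $|M|\le C_{\min}N_\theta(T)$, for a fixed $C_{\min}\ge1$.
- *Maximum marking:* every $K\in M$ satisfies $\eta_T(K)\ge\mu\max_{K'\in T}\eta_T(K')$, for a fixed $\mu\in(0,1]$. The classical strategy marks all such elements.

The next mesh is the coarsest conforming refinement that contains the following bisections:

- *Plain refinement:* every marked element is bisected once.
- *Full refinement:* every marked element, and every element sharing a facet with it, undergoes $b$ rounds of bisection. We denote the result by $T\oplus M$.

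Here $b=b(d)$ is large enough to create a vertex inside the simplex and inside each of its facets, as in Morin, Nochetto and Siebert [2000].

We abbreviate $u_k=u_{T_k}$, $E_k=E(T_k)$, $S_k=S(T_k)$ and $m_k=|M_k|$. For either refinement, (F1) gives
$$|S_k|\lesssim m_0+\dots+m_{k-1}.\tag{1}$$

**Weakly submodular maximization:** A non-decreasing set function is $\gamma$-weakly submodular if the individual gains of any added items sum to at least $\gamma$ times their joint gain. After $m$ greedy steps, the gap to any competitor with $\nu$ items shrinks by a factor $e^{-\gamma m/\nu}$. This is the guarantee behind Proposition 6.1 of El Halabi et al. [2022]. We prove the version that we need below.

## 3 Refinement as reweighted selection

In this section, we show that Algorithm 1 is an approximate greedy algorithm for a weakly submodular objective.

### 3.1 Reweighting

Once the bisections are selected, the Galerkin solve refits all coefficients by least squares. The error reduction is therefore
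$$F(T)=E(T_0)-\min_{v\in V(T)}\|\nabla(u-v)\|^2-\operatorname{osc}(T).$$
Apart from the oscillation, this has the form of the pruning objective of El Halabi et al. Write $F(T'\mid T)=E(T)-E(T')$ for the marginal gain.

**Proposition 3.1.** *There are constants $0<c_1<C_1$ such that, for all $T\preceq T'$ and $M\subseteq T$,*
$$0\le F(T'\mid T)\le C_1\,\eta_T(T\setminus T'),\tag{2}$$
$$F(T\oplus M\mid T)\ge c_1\,\eta_T(M).\tag{3}$$
*In particular, $F$ is weakly submodular with $\gamma=c_1/C_1$, in the sense that*
$$\gamma F(T'\mid T)\le\sum_{K\in T\setminus T'}F(T\oplus\{K\}\mid T).$$

The proof combines (F3) with the classical bubble function argument (see Appendix A.1). Taking $M=T$ in (3), and arbitrarily fine $T'$ in (2), gives
$$c_1\eta(T)\le E(T)\le C_1\eta(T).\tag{4}$$

### 3.2 Greedy selection

**Definition 3.2.** A parameter $\theta\in(0,1)$ is *admissible* if there is $\kappa\in(0,1)$, independent of $f$, such that for all $T\preceq T'$,
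$$E(T')\le\kappa E(T)\quad\Longrightarrow\quad\eta_T(T\setminus T')\ge\theta\eta(T).$$

By (2) and (4), every $\theta<\gamma$ is admissible, with $\kappa=1-\theta/\gamma$. The usual thresholds on $\theta$ in the theory of optimal rates are imposed to obtain this same property [Stevenson, 2007; Cascón et al., 2008].

From now on, Dörfler marking uses an admissible $\theta$. For maximum marking, we set $\theta=\gamma/2$ and $\kappa=1/2$ in the analysis only. Both rules then satisfy
$$\frac{\eta_T(M)}{|M|}\gtrsim\frac{\eta(T)}{N_\theta(T)}.\tag{5}$$
For Dörfler marking this is immediate. For maximum marking, it holds because the largest indicator is at least $\theta\eta(T)/N_\theta(T)$.

**Proposition 3.3.** *Let $k\le l$ and $E_l>0$. Let $T\in\mathbb T$ satisfy $E(T)\le\kappa E_l$, and set $\nu=|S(T)\setminus S_k|$. Then*
$$\sum_{j=k}^lm_j\lesssim\nu\cdot\begin{cases}1+\log(E_k/E_l)&\text{with full refinement},\\ E_k/E_l&\text{with Dörfler marking},\\ (E_k/E_l)\log^2(l-k+2)&\text{in all cases}.\end{cases}$$
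*Moreover, $E_k\to0$, or the algorithm stops with zero error.*

*Proof.* Fix $j\in[k,l]$ and let $T'=T_j\vee T$. By monotonicity, $E(T')\le E(T)\le\kappa E_j$. Admissibility gives
$$N_\theta(T_j)\le|T_j\setminus T'|\le|S(T)\setminus S_j|\le\nu.$$
By (4) and (5),
$$m_j\lesssim\nu\,\frac{\eta_{T_j}(M_j)}{E_j}.\tag{6}$$

With full refinement, (3) gives $m_j\lesssim\nu(1-E_{j+1}/E_j)$. We bound the bracket by $\log(E_j/E_{j+1})$ for $j<l$, and by $1$ for $j=l$. Summing proves the first case.

Lemma A.1 shows that $\sum_{j=k}^l\eta_{T_j}(M_j)$ is $O(E_k)$ with Dörfler marking, and $O(E_k\log^2(l-k+2))$ in general. Since $E_j\ge E_l$, summing (6) proves the other two cases.

If the algorithm stops, its error is zero by (4). Otherwise, suppose that $E_j\ge a>0$ for all $j$, and fix $T$ with $E(T)\le\kappa a$. The third bound with $k=0$ gives $l+1\le\sum_{j\le l}m_j=O(\log^2(l+2))$ for all $l$, which is impossible. ∎

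The first case is the exponential greedy guarantee: until the error nears that of the competitor, $m$ markings reduce it by a factor $O(e^{-cm/\nu})$.

## 4 Instance optimality

In this section, we prove our main result. Let $T^*$ be any competitor. Proposition 3.3 alone bounds the number of markings only by $|S(T^*)|(1+\log(E_0/E(T^*)))$, because each halving of the error is charged to the whole competitor. We will instead charge each stage to those bisections of $T^*$ that the algorithm performs in that stage or the next.

### 4.1 Intersecting meshes

The bisections shared by two accurate meshes already form an accurate mesh.

**Lemma 4.1.** *For all $T,T'\in\mathbb T$, we have $E(T\wedge T')\le\Lambda\,(E(T)+E(T'))$.*

*Proof.* Let $e(K)=\min_{\deg q\le p}\|\nabla(u-q)\|_K^2+\operatorname{osc}(K)$. This number does not depend on the mesh that contains $K$. By (F4), every $P\in\mathbb T$ satisfies
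$$\sum_{K\in P}e(K)\le E(P)\le\Lambda\sum_{K\in P}e(K).$$
An element of $T\wedge T'$ either belongs to $T_0$ or has a parent that is bisected in both meshes. It is itself left unbisected in at least one of them. Hence it is an element of $T$ or of $T'$, and
$$\sum_{K\in T\wedge T'}e(K)\le\sum_{K\in T}e(K)+\sum_{K\in T'}e(K)\le E(T)+E(T').\qquad∎$$

### 4.2 Charging the marked elements

Set $Q=2\Lambda/\kappa$. If the algorithm stops, we continue the sequence with its last mesh, so that $E_k\to0$ in all cases.

**Lemma 4.2.** *Let $E_L>0$. Suppose that*
$$\sum_{j=k}^lm_j\le D\,|S(T)\setminus S_k|\tag{7}$$
*whenever $k\le l\le L$, $E_k\le QE_l$ and $E(T)\le\kappa E_l$. Then every $T^*\in\mathbb T$ with $E(T^*)\le E_L/Q$ satisfies*
$$\sum_{j=0}^Lm_j\le2D\,|S(T^*)|.$$

*Proof.* Let $a=E_L$. For each integer $i\ge-1$, let $k_i$ be the first index with $E_{k_i}<aQ^i$. These indices exist because $E_k\to0$, and they are non-increasing in $i$. They may exceed $L$.

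Partition $\{0,\dots,L\}$ into the stages
$$I_i=\{j\le L:\ aQ^i\le E_j<aQ^{i+1}\},\qquad i\ge0.$$
A nonempty stage is an interval $[k,l]$ with $k=k_{i+1}$ and $E_k\le QE_l$. For this stage we use the competitor
$$T=T^*\wedge T_{k_{i-1}}.$$
By Lemma 4.1,
$$E(T)\le\Lambda\,(aQ^{-1}+aQ^{i-1})\le2\Lambda aQ^{i-1}=\kappa aQ^i\le\kappa E_l.$$
Thus (7) applies, and gives
$$\sum_{j\in I_i}m_j\le D\,\big|S(T^*)\cap(S_{k_{i-1}}\setminus S_{k_{i+1}})\big|.$$
The sets $S_{k_{i-1}}\setminus S_{k_{i+1}}$ are pairwise disjoint for even $i$, and likewise for odd $i$. Summing over $i$ therefore counts each member of $S(T^*)$ at most twice. ∎

### 4.3 Error guarantee

**Theorem 4.3.** *Run Algorithm 1 with one of the following:*

*(a) Dörfler marking with an admissible $\theta$, and plain or full refinement;*

*(b) maximum marking with any $\mu\in(0,1]$, and full refinement.*

*There is a constant $C$, independent of $f$, such that for every $k$ and every $T^*\in\mathbb T$,*
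$$|T_k|-|T_0|>C\,(|T^*|-|T_0|)\quad\Longrightarrow\quad E(T_k)\le Q\,E(T^*).$$
*For maximum marking with plain refinement, the same holds with $C$ replaced by $C\log^2(|T^*|-|T_0|+2)$.*

*Proof.* Suppose that $E_k>QE(T^*)$. Let $n=|S(T^*)|$ and $X=\sum_{j\le k}m_j$. We apply Lemma 4.2 with $L=k$.

In cases (a) and (b), Proposition 3.3 gives (7) with $D\lesssim1$. Hence $X\lesssim n$.

In the remaining case, it gives (7) with $D\lesssim\log^2(k+2)$. Since $k+1\le X$, we get $X\lesssim n\log^2(X+1)$, and so $X\lesssim n\log^2(n+2)$.

In all cases $|T_k|-|T_0|\lesssim X$ by (1). This proves the contrapositive. ∎

The factor $Q$ can be removed by enlarging the constant in the mesh size.

**Corollary 4.4.** *In cases (a) and (b), there is a constant $C'$, independent of $f$, such that*
$$E(T_k)\le E(T)\qquad\text{for every }T\in\mathbb T\text{ with }|T|\le|T_k|/C'.$$

*Proof.* Let $T^+=T\oplus T$. By (3) and (4), $E(T^+)\le(1-\gamma)E(T)$. The mesh $T^+$ is reached from $T_0$ by at most $|S(T)|+2^b|T|$ operations of (F1), so $|T^+|\lesssim|T|$. Repeating this a fixed number of times gives $T^*$ with $QE(T^*)\le E(T)$ and $|T^*|\lesssim|T|$. The claim follows from Theorem 4.3. ∎

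If $f$ is a piecewise polynomial of degree at most $p-1$ on $T_0$, the oscillation vanishes, and these results concern the energy error alone.

The argument also covers the setting of Diening et al. [2016]. There $d=2$ and $p=1$, indicators are attached to edges, each marked edge is bisected once, and $h_K^2\|f\|_K^2$ replaces $\operatorname{osc}(K)$. They show that the error reduction is equivalent to the sum of the indicators of the refined edges. This gives (2) and (3) with edges in place of elements. The number of refined edges is at most the number of new bisections, so the proof of Theorem 4.3(b) applies. Instance optimality therefore holds in their setting without their modification of the marking rule.

## 5 Other elliptic problems

In this section, we show that the result for Dörfler marking needs neither symmetry nor linearity. Let $u\in H_0^1(\Omega)$ be the solution of any problem, with discrete solutions $u_T\in V(T)$ and squared indicators $\eta_T$. Assume the following for all $T\preceq T'$, with constants that may now depend on the problem.

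1. *Stability:* $|\eta_{T'}(T\cap T')^{1/2}-\eta_T(T\cap T')^{1/2}|\lesssim\|\nabla(u_{T'}-u_T)\|$.
2. *Reliability:* $\|\nabla(u-u_T)\|^2\lesssim\eta(T)$.
3. *Quasi-monotonicity:* $\eta(T')\le C_{\rm mon}\eta(T)$, with $C_{\rm mon}\ge1$.
4. *Linear convergence:* $\eta(T_l)\lesssim q^{l-k}\eta(T_k)$ for all $k\le l$, with a fixed $q<1$.
5. *Admissibility:* for some $\kappa_0\in(0,1)$, if $\eta(T')\le\kappa_0\eta(T)$ then $N_\theta(T)\lesssim|T'|-|T|$.
6. *Céa's lemma:* $\|\nabla(u-u_T)\|\lesssim\min_{v\in V(T)}\|\nabla(u-v)\|$.

Properties 1–5 are the standard ingredients of rate optimality, and follow from the axioms of Carstensen et al. [2014] for small $\theta$. Feischl, Führer and Praetorius [2014] establish them for nonsymmetric second-order operators and a class of strongly monotone operators. Property 6 is classical in both cases.

**Theorem 5.1.** *Under properties 1–6, Algorithm 1 with Dörfler marking satisfies, for every $k$ and every $T^*\in\mathbb T$,*
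$$|T_k|-|T_0|>C\,(|T^*|-|T_0|)\quad\Longrightarrow\quad\eta(T_k)\le C\,\eta(T^*).$$
*The constant $C$ depends on the problem only through the constants in these properties.*

The proof derives the analogue of Lemma 4.1 for the estimator, and then applies Lemma 4.2 (see Appendix A.3).

## 6 Conclusion

We showed that the standard adaptive finite element loop is instance optimal in every dimension. Viewing it as greedy selection with reweighting bounds the cost of each reduction of the error. Intersecting the competitor with later iterates makes these costs sum to a constant multiple of the competitor's size.

Two restrictions remain. Dörfler marking still needs an admissible parameter, as it does in the theory of optimal rates. For maximum marking with a single bisection per element, we do not know whether the squared logarithm is necessary.

## A Missing proofs

### A.1 Weak submodularity: Proof of Proposition 3.1

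Let $\delta=u_{T'}-u_T$. Galerkin orthogonality gives
$$F(T'\mid T)=\|\nabla\delta\|^2+\operatorname{osc}(T)-\operatorname{osc}(T').$$
Bisection multiplies $h_K^2$ by $2^{-2/d}$ and cannot increase the projection error. Hence
$$\|\nabla\delta\|^2+(1-2^{-2/d})\operatorname{osc}(T\setminus T')\le F(T'\mid T)\le\|\nabla\delta\|^2+\operatorname{osc}(T\setminus T').\tag{8}$$
On each element, $\Delta u_T$ is a polynomial of degree at most $p-1$, so $\operatorname{osc}(K)\le\eta_T(K)$. Together with (F3), this proves (2).

For (3), we follow the argument of Morin et al. [2000]. Let $T'=T\oplus M$, and let $M^+$ consist of $M$ and its facet neighbours. Write $r=f+\Delta u_T$ on each element, and let $J$ be the sum of the two outward normal derivatives of $u_T$ on each interior facet. For $v\in V(T')$,
$$\int_\Omega\nabla\delta\cdot\nabla v=\int_\Omega rv-\sum_\Gamma\int_\Gamma Jv,\tag{9}$$
where the sum is over the interior facets of $T$.

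*Cut-off functions.* For $K\in M^+$, let $\psi_K$ be the product of the barycentric coordinates of $K$. For an interior facet $\Gamma=K\cap K'$ with $K\in M$, let $\psi_\Gamma$ be the product, on each of $K$ and $K'$, of the barycentric coordinates of the vertices of $\Gamma$. Extend both by zero, and let $\varphi_K,\varphi_\Gamma$ be their piecewise linear interpolants on $T'$.

These interpolants take values in $[0,1]$, and vanish outside the interiors of $K$ and $K\cup K'$, respectively. Their gradients are $O(h_K^{-1})$ by shape regularity.

Full refinement creates a vertex inside $K$ and a vertex inside $\Gamma$, whose nonzero barycentric coordinates are at least $2^{-b}$. The corresponding interpolant is therefore $\gtrsim1$ at that vertex, and hence on a ball of radius $\gtrsim h_K$ around it. By equivalence of norms, every polynomial $q$ of degree at most $p-1$ satisfies
$$\|q\|_K^2\lesssim\int_K\varphi_Kq^2,\qquad\|q\|_\Gamma^2\lesssim\int_\Gamma\varphi_\Gamma q^2.$$
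Moreover, $\varphi_Kq$ and $\varphi_\Gamma q$ belong to $V(T')$.

*Element residuals.* For $K\in M^+$, let $\bar r=\Pi_Kr$, so that $r-\bar r=f-\Pi_Kf$. Testing (9) with $\varphi_K\bar r$ and using an inverse inequality gives
$$\|\bar r\|_K^2\lesssim\big(h_K^{-1}\|\nabla\delta\|_K+\|f-\Pi_Kf\|_K\big)\|\bar r\|_K.$$
Thus $h_K^2\|r\|_K^2\lesssim\|\nabla\delta\|_K^2+\operatorname{osc}(K)$.

*Jumps.* Extend $J|_\Gamma$ to a polynomial that is constant in the normal direction. Then $\|J\|_{K\cup K'}\lesssim h_K^{1/2}\|J\|_\Gamma$. Testing (9) with $\varphi_\Gamma J$ gives
$$h_K\|J\|_\Gamma^2\lesssim\|\nabla\delta\|_{K\cup K'}^2+h_K^2\|r\|_{K\cup K'}^2.$$

Both $K$ and $K'$ lie in $M^+$, and each element has $d+1$ facets. Summing yields
$$\eta_T(M)\lesssim\|\nabla\delta\|^2+\operatorname{osc}(M^+).$$
Since $M^+\subseteq T\setminus T'$, (8) proves (3). Applying (3) to single elements and combining it with (2) gives weak submodularity. ∎

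### A.2 Total marked indicator

**Lemma A.1.** *With either refinement, and for all $k\le l$,*
$$\sum_{j=k}^l\eta_{T_j}(M_j)\lesssim E_k\log^2(l-k+2).$$
*With Dörfler marking, the bound holds without the logarithmic factor.*

*Proof.* For $R\subseteq T_j$, $v\in V(T_j)$ and $g\in L^2(\Omega)$, define
$$\rho_j(R;v,g)=\sum_{K\in R}\Big(h_K^2\|g+\Delta v\|_K^2+h_K\|[\partial_nv]\|_{\partial K\cap\Omega}^2\Big).$$
Its square root is a seminorm in $(v,g)$, and $\eta_{T_j}(R)=\rho_j(R;u_j,f)$. Inverse and trace inequalities give $\rho_j(T_j;v,0)\lesssim\|\nabla v\|^2$.

A function $v\in V(T_j)$ has no jumps inside the elements of $T_j$. Therefore, with $\lambda=1-2^{-1/d}$,
$$\rho_{j+1}(T_{j+1};v,g)\le\rho_j(T_j;v,g)-\lambda\rho_j(M_j;v,g).\tag{10}$$

With Dörfler marking, this gives the estimator reduction of Cascón et al. [2008]:
$$\eta(T_{j+1})^{1/2}\le(1-\lambda\theta)^{1/2}\eta(T_j)^{1/2}+C\|\nabla(u_{j+1}-u_j)\|.$$
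Take $\ell^2$ norms over $k\le j<l$ and absorb the first term on the right. By Galerkin orthogonality and (4),
$$\sum_{j=k}^l\eta(T_j)\lesssim\eta(T_k)+\sum_{j=k}^{l-1}\|\nabla(u_{j+1}-u_j)\|^2\lesssim E_k.$$

For general marking, we use the dyadic decomposition from the Rademacher–Menshov inequality. Telescoping (10) gives
$$\sum_{j\ge k}\rho_j(M_j;u_k,f)\lesssim E_k,\qquad\sum_{j\ge i}\rho_j(M_j;v,0)\lesssim\|\nabla v\|^2\quad\text{for }v\in V(T_i).\tag{11}$$
Let $n=\lceil\log_2(l-k+1)\rceil$. For $j\in[k,l]$, the binary expansion of $j-k$ gives
$$u_j=u_k+\sum_{s=0}^{n-1}w_{j,s}.$$
Each $w_{j,s}$ is either zero or an increment $u_{k+(t+1)2^s}-u_{k+t2^s}$, with an integer $t\ge0$ such that $k+(t+1)2^s\le j$. By the triangle and Cauchy–Schwarz inequalities,
$$\eta_{T_j}(M_j)\le(n+1)\Big(\rho_j(M_j;u_k,f)+\sum_{s=0}^{n-1}\rho_j(M_j;w_{j,s},0)\Big).$$
For fixed $s$, the distinct increments have orthogonal gradients, whose squared norms sum to at most $E_k$. Applying (11) to each increment gives $\sum_j\rho_j(M_j;w_{j,s},0)\lesssim E_k$. The total is thus $O((n+1)^2E_k)$. ∎

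### A.3 Other elliptic problems: Proof of Theorem 5.1

Let $T,T'\in\mathbb T$ and $P=T\wedge T'$. Every element of $P$ belongs to $T$ or to $T'$. Céa's lemma, (F4) and reliability give
$$\|\nabla(u-u_P)\|^2\lesssim\|\nabla(u-u_T)\|^2+\|\nabla(u-u_{T'})\|^2\lesssim\eta(T)+\eta(T').$$
Applying stability to $P\preceq T$ and to $P\preceq T'$, we obtain
$$\begin{aligned}\eta(P)&\le\eta_P(P\cap T)+\eta_P(P\cap T')\\&\lesssim\eta(T)+\eta(T')+\|\nabla(u_T-u_P)\|^2+\|\nabla(u_{T'}-u_P)\|^2\\&\lesssim\eta(T)+\eta(T').\end{aligned}$$

Now redefine $E(T)=\sup_{T'\succeq T}\eta(T')$. This quantity is non-increasing under refinement, and $\eta\le E\le C_{\rm mon}\eta$. It therefore satisfies Lemma 4.1 with a new constant $\Lambda$. Also, $E_k\to0$ by linear convergence. These are the only properties of $E$ used in the proof of Lemma 4.2.

It remains to verify (7), with $\kappa=\kappa_0/C_{\rm mon}$ and $Q=2\Lambda/\kappa$. Suppose that $E_l>0$, $E_k\le QE_l$ and $E(T)\le\kappa E_l$. For $j\in[k,l]$,
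$$\eta(T_j\vee T)\le E(T)\le\kappa E_j\le\kappa_0\eta(T_j).$$
Property 5 then gives $m_j\lesssim|S(T)\setminus S_k|$. Linear convergence and $E_k\le QE_l$ give $l-k\lesssim1$. Hence (7) holds with $D\lesssim1$.

If $\eta(T_k)>QC_{\rm mon}\eta(T^*)$, then $E_k>QE(T^*)$. Lemma 4.2 and (1) now give $|S_k|\lesssim|S(T^*)|$, which proves the contrapositive. ∎
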